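# Learning the Best Option by Imitation: On the Best Graph, the Failure Exponent Scales as the Square Root of the Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

Su, Zubeldia and Lynch studied $N$ agents who look for the best of $K$ Bernoulli arms, each remembering one arm and imitating random neighbors. On connected regular graphs, they showed that the group fails with probability $e^{-\Omega(\delta N)}$, where $\delta\in(0,1]$ is the relative gap between the two best arms. We determine how far the choice of graph can improve this.

We keep their dynamics, with positive exploration and nondegenerate i.i.d. initial opinions, on connected simple graphs. Constants may depend on $K$, the exploration probability, the second-best mean reward and the initial law. Let $r=\delta+\sqrt{\delta/D}$.

- Every graph of minimum degree at least $D$ fails with probability at least $e^{-C(1+rN)}$.
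- For every $N>D$ divisible by $D$, some graph of minimum degree at least $D$ fails with probability at most $2e^{-crN}$.

The best exponent per agent therefore has order $\sqrt\delta$, against $\delta$ on regular graphs. The gain disappears once $D\ge1/\delta$. The same graphs are unweighted amplifiers for the death–Birth Moran process. With mutant fitness $1+\delta$ and $N$ divisible by 3, the largest fixation probability on an $N$-vertex simple graph is $\Theta(1/N+\sqrt\delta)$.

## 1 Introduction

A group whose members copy one another's successes can find the best of several options even when each member remembers very little. Its reliability depends on who observes whom. This dependence matters in at least two settings:

- **Swarms and organizations.** A designer may be able to choose the communication links but not the behavior of the individuals.
- **Evolution.** The spatial structure of a population affects whether a slightly fitter type takes over.

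Su, Zubeldia and Lynch [15] modeled the first setting as a bandit problem on a graph. Let $p_1>p_2$ be the two largest mean rewards, and let $\delta=p_1/p_2-1$. Their Theorem 4.1 concerns a connected regular graph on which $c_0N$ agents start with the best arm. It bounds the failure probability by $(1+\delta)^{-c_0N}$, and their Lemmas 4.3 and 4.4 extend the exponential bound to independent initial opinions.

That theorem also covers connected graphs whose random walk matrix is doubly-stochastic. Such graphs are again regular, because the stationary law is both uniform and proportional to the degree. In all these cases the guarantee is useful only for groups larger than $1/\delta$.

**Approach and key contributions.** We ask whether a different graph lets the same agents resolve smaller gaps. Under the assumptions of Section 3, we answer this up to constant factors in the exponent.

- **A limit for every graph.** With minimum degree at least $D$, the failure exponent is $O(1+N(\delta+\sqrt{\delta/D}))$. We trace opinions backward in time and show that few ancestral lines can coexist.
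- **Graphs that attain the limit.** We join cliques of geometrically decreasing sizes by long paths, and hang them over an expander. For a small enough target failure probability $\epsilon$, the required group size falls from $\Theta(\delta^{-1}\log(1/\epsilon))$ on regular graphs to $\Theta(\delta^{-1/2}\log(1/\epsilon))$.
- **Amplifiers of selection.** For the death–Birth Moran process, these graphs beat the complete graph by a factor of order $\delta^{-1/2}$ when $\delta\le1$, $N\ge1/\delta$ and $3\mid N$. This order is optimal among simple graphs.

The intuition is as follows. An agent's influence is proportional to its degree. Selection acts at the same rate on every edge whose ends disagree, whereas such an edge creates noise in proportion to the degrees of its ends. A clique reached only through long paths is nearly always unanimous, so it adds influence but little noise. Disagreement then persists in the expander, where selection is efficient.

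## 2 Related Work

- **Learning by imitation.** Celis, Krafft and Vishnoi [7] analyzed related dynamics on complete graphs. Berenbrink et al. [3] bounded consensus times on regular graphs for essentially the adoption rule used here. Li et al. [12] treated general graphs with a different algorithm, which circulates suggestions by random walks.

- **Biased voter models.** With two arms and no undecided agents, the dynamics is the biased voter model. Its duality with branching and coalescing walks is classical [14]. Antal, Redner and Sood [2] used degree-weighted opinions to approximate its fixation probability. Their effective population size never exceeds $N$, which suggests that irregularity can only hurt.

- **Amplifiers.** Under Birth–death updating, undirected graphs can drive the fixation probability to one [8, 9]. Under death–Birth updating, Tkadlec et al. [17] showed that it is at most $1-1/(2+\delta)$. Allen et al. [1] expressed weak-selection amplification through meeting times of random walks, and found weighted graphs with amplification factor approaching $3/2$. Richter [13] found small unweighted amplifiers. Svoboda et al. [16] record $3/2$ as the best known factor and ask for large, substantially strong unweighted amplifiers. Theorem 4.8 supplies them. We know of no earlier unbounded factor.

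- **Tools.** Cliques attached to long paths are the standard traps for random walks [6], and traps of many depths recall Bouchaud's model [5]. Adding a correction term to a Lyapunov function is the perturbed test function method [11].

## 3 Model

**Social group.** The agents are the vertices of a connected simple undirected graph $G$ on $[N]$, with $N\ge2$. Agent $i$ has degree $d_i$. We write $\operatorname{vol}(S)=\sum_{i\in S}d_i$, $\operatorname{vol}(G)=\operatorname{vol}([N])$ and $\bar d=\operatorname{vol}(G)/N$. The set $\partial S$ consists of the edges with exactly one end in $S$. The fraction of the neighbors of $i$ that lie in $S$ is $x_i=x_i(S)$.

**Learning goal.** There are $K\ge2$ Bernoulli arms with means $p_1>p_2\ge\dots\ge p_K\ge 0$. We assume $\delta=p_1/p_2-1\in(0,1]$. The *failure probability* $F(G)$ is the probability that the group never reaches the absorbing state in which everyone prefers arm 1.

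**Learning dynamics.** We use Algorithm 1 of [15]. Each agent either is undecided (state 0) or prefers one arm, and it wakes at rate $\lambda$.

1. With probability $\mu$, a waking undecided agent pulls a uniformly random arm.
2. In every other case, the waking agent chooses a uniformly random neighbor and pulls that neighbor's preferred arm, if there is one.
3. If the pull yields reward 1, the agent adopts that arm.

Initial states are i.i.d. with law $(q_0,\dots,q_K)$. Throughout, we assume
$$\kappa:=\frac{\mu p_2}{K}\min\{q_0+q_1,\;q_0+q_2\}>0 .$$
This includes the start in which everyone is undecided, provided $\mu>0$. The letters $c,C$ denote positive constants depending only on $\kappa$. Note that $K\le1/\kappa$.

**System state.** Let $S_t$ be the set of agents preferring arm 1. The value of $\lambda$ does not affect $F(G)$, so we set $\lambda p_2=1$.

If every agent prefers arm 1 or arm 2, an agent outside $S$ joins it at rate $(1+\delta)x_i$, and an agent inside leaves at rate $1-x_i$. We call this the *two-arm process*. Let $\rho_i$ be its probability of reaching $[N]$ from $\{i\}$.

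Setting $\delta=0$ gives the *neutral process*, whose generator we denote by $\mathcal L_0$. In it, each end $i$ of an edge of $\partial S$ copies the other end at rate $1/d_i$. Hence $\mathcal L_0\operatorname{vol}=0$, and the quadratic variation of $\operatorname{vol}(S_t)$ grows at rate
$$\Gamma(S)=\sum_{\{i,j\}\in\partial S}(d_i+d_j).$$

## 4 Main Results

Section 4.1 gives the limit, Section 4.2 the construction, and Section 4.3 their consequences.

### 4.1 Limits on Learnability

**Theorem 4.1.** *If $G$ has minimum degree at least $D\ge1$, then*
$$F(G)\ge\exp\Big(-C\Big[1+N\min\Big\{\frac{\delta\bar d}{D},\ \delta+\sqrt{\frac{\delta}{D}}\Big\}\Big]\Big).$$

The theorem follows at once from two lemmas about $\alpha=\sum_i\rho_i$. Both are proved in Appendix A.

**Lemma 4.2.** $F(G)\ge e^{-C\alpha}$.

**Lemma 4.3.** *If the minimum degree is at least $D$, then*
$$\alpha\le1+\delta N\bar d/D\qquad\text{and}\qquad\alpha\le2+16N\sqrt{\delta/D}+96\delta N .$$

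### 4.2 Graphs That Attain the Limit

**Theorem 4.4.** *Let $D\ge1$ be an integer and let $N>D$ be a multiple of $D$. There is a connected simple graph $G$ on $N$ agents, depending only on $N$, $D$ and $\delta$, with minimum degree at least $D$ and*
$$F(G)\le2\exp\big(-cN(\delta+\sqrt{\delta/D})\big).$$

The proof cancels the noise of the high-degree agents by a correction term. Let $\Lambda_1>0$ and $\Lambda_2\ge\max_i d_i$. Call $Q:2^{[N]}\to\mathbb R$ a *$(\Lambda_1,\Lambda_2)$-corrector* if $Q(\emptyset)=0$ and, for all $S$ and $i$,
$$\mathcal L_0Q(S)\ge\Gamma(S)-\Lambda_1|\partial S|,\qquad |Q(S\cup\{i\})-Q(S)|\le\Lambda_2d_i .$$

**Lemma 4.5.** *Suppose $G$ has a $(\Lambda_1,\Lambda_2)$-corrector, and let $a=\frac1{40K}\min\{\delta/\Lambda_1,1/\Lambda_2\}$. From any configuration with $S_0=S$, the failure probability is at most $e^{-a\operatorname{vol}(S)/2}$. Moreover, $F(G)\le e^{-\kappa a\operatorname{vol}(G)/11}$.*

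The proof is in Appendix B. On a $d$-regular graph, $Q=0$ is a $(2d,d)$-corrector, and we recover the bound $e^{-c\delta N}$ of [15]. The next result gives graphs whose average degree is much larger than $\Lambda_1$.

**Proposition 4.6.** *There is an absolute constant $C_0$ with the following property. Let $h,D\ge1$ be integers, let $s=16^h$, and let $N\ge C_0Ds$ be a multiple of $D$. Then some connected simple graph on $N$ agents has minimum degree at least $D$, volume at least $NDs/2$, and a $(C_0D,\,C_0D^2s^2)$-corrector. Its agents can be partitioned into cliques of size $D$.*

**The construction.** Fix $B=2^{14}$ and an integer $m\ge2^{15}$. For $0\le j\le h$, put
$$n_j=Bs\,8^{-j},\qquad m_j=m\,4^j .$$
We first build a base graph $G_0$.

1. Take $m$ complete 4-ary trees of height $h$, called the *skeleton*. Replace each node of depth $j<h$ by a clique on $n_j$ vertices. Replace each node of depth $h$ by $n_h^2/4$ vertices, called *terminals*. These sets are the *blocks*.
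2. Replace each skeleton edge from depth $j$ to depth $j+1$ by a path with $n_j$ edges. Join its upper end to every vertex of the upper block. If $j+1<h$, join its lower end to every vertex of the lower block. If $j+1=h$, make its lower end the root of a complete binary tree whose leaves are the terminals of the lower block. The path with these attachments is a *connector*. A path end joined to a clique is a *gate*.
3. Place a 3-regular expander on the set of all terminals. To adjust the number of vertices, subdivide some of its edges once. The binary trees and the subdivided expander form the *core*.

To obtain $G$, replace each vertex of $G_0$ by a *cell*, which is a clique of $D$ agents. Replace each edge of the paths in step 2 by a perfect matching between cells. Replace every other edge by a complete bipartite graph. For $D=1$ we have $G=G_0$.

Appendix C proves Proposition 4.6, and Appendix D deduces Theorem 4.4.

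### 4.3 Regular vs Irregular Graphs

**Corollary 4.7.** *There is $\epsilon_0>0$, depending only on $\kappa$, such that the following holds for $0<\epsilon\le\epsilon_0$. The least $N$ for which some graph has $F(G)\le\epsilon$ is $\Theta(\delta^{-1/2}\log(1/\epsilon))$. Among regular graphs it is $\Theta(\delta^{-1}\log(1/\epsilon))$. The constants depend only on $\kappa$.*

*Proof.* For general graphs, use Theorems 4.1 and 4.4 with $D=1$. For regular graphs, use Theorem 4.1 with $D=\bar d$ and Lemma 4.5 with $Q=0$. ∎

The mean-field results of [15] assume that the minimum degree diverges. Theorem 4.1 shows that, for fixed rewards, no graph in that regime improves on the regular exponent by more than a constant factor.

We turn to the *death–Birth Moran process* with mutant fitness $1+\delta$. Each vertex $i$ is replaced at rate 1, and its replacement is a mutant with probability $(1+\delta)x_i/(1+\delta x_i)$. Let $\rho^{\rm dB}(G)$ be the fixation probability of one mutant placed uniformly at random.

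**Theorem 4.8.** *Let $0<\delta\le1$ and let $N$ be a positive multiple of 3. Over connected simple graphs on $N$ vertices,*
$$\max_G\rho^{\rm dB}(G)=\Theta\big(1/N+\sqrt\delta\big),$$
*with absolute constants.*

The proof is in Appendix E. For comparison, the complete graph satisfies [10]
$$\rho^{\rm dB}(K_N)=\frac{N-1}{N}\cdot\frac{1-(1+\delta)^{-1}}{1-(1+\delta)^{-(N-1)}}=\Theta(1/N+\delta).\tag{1}$$

## 5 Concluding Remarks

For the dynamics of [15], the best failure exponent per agent has order $\delta+\sqrt{\delta/D}$. This interpolates between $\sqrt\delta$, when low degrees are allowed, and $\delta$ in the mean-field regime.

Our lower bound concerns this dynamics, not all rules with bounded memory. The construction is tuned to $\delta$, although Lemma 4.5 shows that its bound persists for larger gaps. Its constants are very large, and we have not optimized the dependence on $\kappa$. We also give no bound on the time to learn. It would be interesting to know how much time must be traded for the improved exponent.

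## Appendix A. Proof of Theorem 4.1

We realize the dynamics as follows. Each agent receives *queries* at rate $\lambda$. A query carries a uniformly random neighbor $j$ and a uniform $U\in[0,1]$. Obeying it means adopting the arm $k$ of $j$, provided $j$ has one and $U\le p_k$. Decided agents obey every query. Undecided agents obey each query independently with probability $1-\mu$.

Each agent $i$ also has an independent exponential time $\zeta_i$ of rate $\lambda\mu\sum_kp_k/K\ge\kappa$. It has an independent arm $\chi_i$ as well, with $\mathbb P(\chi_i=k)\propto p_k$. If $i$ is still undecided at time $\zeta_i$, it adopts $\chi_i$. This construction has the correct transition rates.

Call a query a *move* if $U\le p_2$, and a *split* if $p_2<U\le p_1$. These occur at rates 1 and $\delta$. Other queries have no effect.

Fix $T>1$, set $A_T=[N]$, and define $A_t$ backward in time. At a move of a member $i$ with neighbor $j$, replace $i$ by $j$. At a split of a member $i$ with neighbor $j$, add $j$. In reversed time this is a finite Markov chain, which we call the *dual*. Its law converges to a stationary law.

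In the two-arm process, each step preserves whether some member of $A_t$ prefers arm 1. So $\mathbb P(i\in A_0)$ is the probability that arm 1, started from $\{i\}$, survives until time $T$. Thus a set $A$ with the limiting stationary law satisfies
$$\mathbb P(i\in A)=\rho_i,\qquad \mathbb E|A|=\alpha .$$

### A.1 Proof of Lemma 4.2

Condition on the queries in $(1,T]$, which determine $A_t$ for $t\in[1,T]$. Let $\tau_i=\inf\{t\in[1,T]:i\in A_t\}$. Consider the following events.

- For $i\in A_1$: agent $i$ starts in state 0 or 2, has no move or split in $[0,1]$, and has $\zeta_i<1$ and $\chi_i=2$. The probability is at least $\kappa^2e^{-2}(1-e^{-\kappa})\ge e^{-C}$.
- For $i\notin A_1$: $\zeta_i<\tau_i$. Since $\tau_i\ge1$, the probability is at least $1-e^{-\kappa\tau_i}\ge\exp(-Ce^{-\kappa\tau_i})$.

These events are conditionally independent. Suppose that all of them occur. We claim that every member of $A_t$ prefers arm 2 at time $t$, for all $t\in[1,T]$.

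This holds at $t=1$. Now go forward in time. When a move brings $i$ into the set, $i$ is already decided, and the neighbor it observes belongs to $A_{t-}$. So $i$ adopts arm 2. At a split of a member, both that member and its neighbor prefer arm 2, so nothing changes. This proves the claim. Everyone then prefers arm 2 at time $T$, and the group fails.

For $i\notin A_1$, the time $\tau_i$ is the time of a move made by a member of the dual. Therefore
$$\mathbb E\sum_{i\notin A_1}e^{-\kappa\tau_i}\le\int_1^Te^{-\kappa t}\,\mathbb E|A_t|\,dt .$$
By Jensen's inequality,
$$F(G)\ge\exp\Big(-C\,\mathbb E|A_1|-C\int_1^Te^{-\kappa t}\,\mathbb E|A_t|\,dt\Big).$$
As $T\to\infty$, $\mathbb E|A_t|\to\alpha$ for each fixed $t$. Dominated convergence completes the proof. ∎

### A.2 Proof of Lemma 4.3

**Low degrees.** Let $b=\log(1+\delta)/D$. In the two-arm process, an edge from $j\in S$ to $i\notin S$ contributes the following to the relative drift of $e^{-b\operatorname{vol}(S)}$:
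$$(1+\delta)\frac{e^{-bd_i}-1}{d_i}+\frac{e^{bd_j}-1}{d_j}.$$
By convexity, both terms increase with the degrees. Their sum is zero when $d_i=d_j=D$. So $e^{-b\operatorname{vol}(S_t)}$ is a submartingale. Using $1/(1-e^{-x})\le1+1/x$, we get
$$\rho_i\le\frac{1-e^{-bd_i}}{1-e^{-b\operatorname{vol}(G)}}\le\frac{\delta d_i}{D}+\frac{d_i}{\operatorname{vol}(G)}.\tag{2}$$
Summing over $i$ gives the first bound.

**High degrees.** Let $k=2\sqrt{D/\delta}\ge2$ and $\beta=\sum_{i:d_i\ge k}\rho_i$. Run the dual for one unit of time from a stationary set $A$. Follow each member of $A$ along moves only, and let $Y$ be the number of distinct endpoints. The final set has size at most $Y$ plus the number of splits. By stationarity,
$$\mathbb E(|A|-Y)\le\delta\alpha .$$

Let $Z_j$ count the members of $A$ of degree at least $k$ whose first move falls in this interval and points to $j$. Given $A$, it is a sum of independent Bernoulli variables with parameters at most $1/k$. Call its conditional mean $z_j$. Then $\mathbb E\sum_jz_j=(1-e^{-1})\beta$.

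With probability $e^{-1}$, independently of $Z_j$, agent $j$ makes no move. In that case all $Z_j$ of these members end at $j$. Hence
$$\mathbb E(|A|-Y)\ge e^{-1}\sum_j\mathbb E(Z_j-1)_+ .$$

Since $1-u\ge e^{-u-u^2}$ on $[0,1/2]$,
$$\mathbb E[(Z_j-1)_+\mid A]=z_j-1+\mathbb P(Z_j=0\mid A)\ge z_j-1+e^{-z_j}-z_j/k .$$
The function $z-1+e^{-z}$ is convex, and it is at least $z^2/3$ on $[0,1]$. Jensen's inequality over $j$ and $A$ gives
$$e\delta\alpha\ge\frac{\beta^2}{8N}-\frac{\beta}{k}.$$
As $\beta\le\alpha$, it follows that $\beta^2\le8N\alpha(1/k+3\delta)$.

If $\beta\ge\alpha/2$, this gives $\alpha\le32N(1/k+3\delta)$. Otherwise (2) gives $\alpha\le2\sum_{d_i<k}\rho_i\le2+2\delta kN/D$. Substituting the value of $k$ proves the second bound. ∎

## Appendix B. Proof of Lemma 4.5

Let $\varepsilon=1/(20K)\le1/40$, and define
$$\Phi(S)=a\operatorname{vol}(S)+2a^2Q(S),\qquad f=e^{-\Phi}.$$
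By the choice of $a$, we have $ad_i\le\varepsilon$. Adding $i$ to $S$ increases $\Phi$ by an amount between $(1-\varepsilon)ad_i$ and $(1+\varepsilon)ad_i$.

Put $g_i=|f(S\triangle\{i\})/f(S)-1|/d_i$. The bounds $1+t\le e^t\le1+t+t^2$ for $|t|\le1$, and $1-e^{-t}\ge t-t^2/2$ for $t\ge0$, give
$$(1-2\varepsilon)a\le g_i\le(1+3\varepsilon)a,\qquad\frac{\mathcal L_0f}{f}\le-\mathcal L_0\Phi+2a^2\Gamma .\tag{3}$$
Since $\mathcal L_0\operatorname{vol}=0$, the corrector property yields $\mathcal L_0f/f\le2a^2\Lambda_1|\partial S|$.

Let $\mathcal L$ be the generator of the full dynamics. An edge from $j\in S$ to $i\notin S$ contributes $g_j-g_i$ to $\mathcal L_0f/f$. We compare this with its contribution to $\mathcal Lf/f$.

- If $i$ is decided, the contribution is at most $g_j-(1+\delta)g_i\le g_j-g_i-\delta a/2$.
- If $i$ is undecided, it cannot cause $j$ to leave $S$. It joins $S$ at rate at least $\mu/K+(1-\mu)x_i\ge x_i/K$. So the edge can be credited with a contribution of at most $-g_i/K\le-a/(2K)$. Since $g_j-g_i\ge-5\varepsilon a=-a/(4K)$, this is at most $g_j-g_i-a/(4K)$.

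All remaining transitions leave $f$ unchanged or decrease it. Therefore
$$\frac{\mathcal Lf}{f}\le\Big(2a^2\Lambda_1-\frac{\delta a}{4K}\Big)|\partial S|\le0 .$$

From every nonempty $S$, the set $[N]$ is reachable. So $S_t$ almost surely hits $\emptyset$ or $[N]$. As $f(\emptyset)=1$, optional stopping bounds the failure probability by $f(S)\le e^{-a\operatorname{vol}(S)/2}$.

For the i.i.d. start we follow the idea of [15, Lemma 4.3]. Agent $i$ belongs to $S_{1/\lambda}$ in either of two cases:

- it starts with arm 1 and does not wake before time $1/\lambda$;
- it starts undecided, wakes exactly once before time $1/\lambda$, and then explores arm 1 successfully.

These events are independent across agents, and their union has probability at least $\kappa/e$ for each agent. The Markov property gives
$$F(G)\le\prod_i\Big(1-\frac\kappa e\big(1-e^{-ad_i/2}\big)\Big)\le e^{-\kappa a\operatorname{vol}(G)/11}.\qquad∎$$

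## Appendix C. Proof of Proposition 4.6

In this appendix, $O(\cdot)$ hides absolute constants. We use the following standard fact [4]. There is $\eta>0$ such that, for every even $n\ge4$, some 3-regular graph on $n$ vertices has at least $\eta|X|$ edges leaving each set $X$ with $|X|\le n/2$. These are the expanders of step 3.

### C.1 Sizes, degrees and resistances

The parameters satisfy
$$n_j\ge B2^j,\qquad m_jn_j=mBs2^{-j},\qquad m_hn_h^2=mB^2s .$$

Before subdivision, each skeleton tree accounts for the same number $t$ of vertices of $G_0$, and $t\le B^2s$. Take $m=\lfloor N/(Dt)\rfloor$, which is at least $2^{15}$ when $C_0$ is large. The remainder $N/D-mt$ is smaller than the number of expander edges. Subdividing that many edges gives exactly $N$ agents.

All degrees in $G$ are at least $D$. More precisely:

- Agents in depth-$j$ cliques share a common degree in $[Dn_j,D(n_j+5)]$.
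- Agents in a gate next to a depth-$j$ clique have degree $D(n_j+1)$.
- Interior path agents have degree $D+1$.
- Terminal agents have degree $5D-1$. Other binary-tree agents have degree at most $4D$, and subdividing agents have degree at most $3D$.

The top cliques alone give $\operatorname{vol}(G)\ge mD^2n_0^2\ge NDs/2$. In a connector below depth $j$, the path agents outside the core have total degree at most $4D^2n_j$.

Regard a connector below depth $j$ as a network of unit resistors between its two blocks. The path has resistance $n_j/D$, and each attachment adds at most $1/D^2$. So the total resistance satisfies
$$n_j/D\le R_j\le2n_j/D .$$
By symmetry, the current is spread evenly over the agents of each block. The potential drop between a clique and its gate is at most a tenth of the total drop.

### C.2 Expansion of the core

Let $\mathcal C$ be the set of core agents. There are $DmB^2s/4$ terminal agents. Define
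$$\xi=\frac{\min\{|\mathcal C\cap S|,|\mathcal C\setminus S|\}}{DmB^2s/4}.$$
We claim that
$$\xi=O\big(|\partial S|/(D^2ms)\big).\tag{4}$$

First let $X$ be a set of core vertices of $G_0$, and let $e$ be the number of core edges leaving it. After complementing if necessary, $X$ contains $\ell$ terminals, at most half of the total. Expansion gives $\ell\le e/\eta$.

Each internal tree vertex in $X$ has two children, each either in $X$ or across a cut edge. So $X$ has at most $\ell+e$ internal tree vertices. It also has at most $3\ell+e$ subdividing vertices. Hence $|X|=O(e)$.

Now let $X$ consist of the core cells with a strict majority in $S$. Suppose two adjacent core cells have fractions $x,x'$ in $S$. They are joined by $D^2[x(1-x')+x'(1-x)]$ edges of $\partial S$. This number is at least $D^2\min\{x,1-x\}$. It is at least $D^2/2$ if exactly one of the two cells is in $X$.

Thus rounding every core cell to its majority changes $O(|\partial S|/D)$ agents. After rounding, one side has $O(|\partial S|/D^2)$ cells. This proves (4).

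### C.3 The corrector

For $u:[N]\to[0,1]$, define
$$W_u(S)=\sum_{i\in S}d_iu(i),\qquad v_u=W_u([N]),\qquad P_u=W_u(v_u-W_u),$$
$$\Gamma_u(S)=\sum_{\{i,j\}\in\partial S}\big(d_iu(i)^2+d_ju(j)^2\big)\le\Gamma(S).$$
A direct calculation gives
$$\mathcal L_0W_u=\sum_{i\in S}\sum_{j\sim i}(u(j)-u(i)),\qquad\mathcal L_0P_u=(v_u-2W_u)\mathcal L_0W_u-\Gamma_u .\tag{5}$$

We use two families of functions, both harmonic inside the connectors.

- For each clique block $b$, the function $u_b$ equals 1 on $b$. It equals 0 on all other blocks and on the subdividing agents.
- For $0\le j<h$, the function $w_j$ equals 0 on blocks of depth at most $j$. It equals 1 on deeper blocks and on the subdividing agents.

By the degree counts in Section C.1, $v_{u_b}\le2D^2n_j^2$ when $b$ has depth $j$.

Let $y_b$ be the fraction of block $b$ that lies in $S$, and let $y_j$ be the average of $y_b$ over depth $j$. Write
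$$\Delta_j=y_j-y_{j+1},\qquad\phi_j=y_j(1-y_j),$$
$$\sigma_j=\phi_j+\phi_{j+1}+\Delta_j^2=y_j+y_{j+1}-2y_jy_{j+1}.$$
Note that $|\Delta_j|\le\sigma_j$. Since currents are spread evenly over blocks, (5) gives
$$\mathcal L_0W_{u_b}=\sum_{b'\sim b}\frac{y_{b'}-y_b}{R_{bb'}},\qquad\mathcal L_0W_{w_j}=\frac{m_{j+1}\Delta_j}{R_j}.\tag{6}$$
Here $b'$ ranges over the skeleton neighbors of $b$, and $R_{bb'}$ is the resistance of their connector.

Set $I=384D^3mBs$ and $I_j=I(2-2^{-j})$. The corrector is $Q=Q_1+Q_2$, where
$$Q_1=-2\sum_{b}P_{u_b},\qquad Q_2=\sum_{j=0}^{h-1}\theta_jP_{w_j},\qquad\theta_j=\frac{I_jR_j}{m_{j+1}v_{w_j}} .$$

**Increments.** Adding $i$ changes $P_u$ by at most $v_ud_iu(i)$. Since $\sum_bu_b\le1$, it changes $Q$ by at most
$$\Big(4D^2n_0^2+\sum_j\frac{I_jR_j}{m_{j+1}}\Big)d_i=O(D^2s^2)\,d_i .$$
The maximum degree is $O(Ds)$, and $Q(\emptyset)=0$. It remains to bound $\mathcal L_0Q$.

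### C.4 The drift of $Q_1$

Every agent in a clique block or a gate has $u_b^2\ge3/4$ for some $b$. All other agents have degree at most $5D$. Therefore
$$2\sum_b\Gamma_{u_b}\ge\tfrac32\Gamma-15D|\partial S| .$$

Consider a skeleton edge $bb'$ between depths $j$ and $j+1$. By (5) and (6), it contributes at most $8D^3n_j|y_b-y_{b'}|$ in absolute value to the rest of $\mathcal L_0Q_1$. The average of $|y_b-y_{b'}|$ over these $m_{j+1}$ edges is at most
$$\min\{y_j+y_{j+1},\,2-y_j-y_{j+1}\}\le2\sigma_j .$$
Since $16D^3m_{j+1}n_j=I2^{-j}/6$, we obtain
$$\mathcal L_0Q_1\ge\tfrac32\Gamma-15D|\partial S|-\frac I6\sum_{j<h}2^{-j}\sigma_j .\tag{7}$$

### C.5 The drift of $Q_2$

Let $z_j=W_{w_j}/v_{w_j}$. By (5) and (6),
$$\mathcal L_0Q_2\ge\sum_{j<h}I_j(1-2z_j)\Delta_j-\Gamma\sum_{j<h}\theta_j .\tag{8}$$

**Locating $z_j$.** Fix $j$. The number $z_j$ is the average of the indicator of $S$ with weights $d_iw_j(i)$. For $j<l<h$, let $U_l$ be the weight of the depth-$l$ cliques. Let $U_h$ be the weight of the core.

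The core has fewer than one internal tree cell, and at most $3/2$ subdividing cells, per terminal cell. So the degree counts give
$$D^2m_ln_l^2\le U_l\le4D^2m_ln_l^2\qquad(j<l\le h).$$
Since $m_ln_l^2$ decreases by a factor 16 at each depth, $U_{l+1}\le U_l/4$. We now make three approximations.

1. The remaining weight lies on paths and is at most $8D^2m_{j+1}n_j$. Deleting it changes the average by at most $8n_j/n_{j+1}^2=512/n_j\le2^{-j}/32$.
2. The weighted average over the core and $y_h$ are both within $\frac54\xi$ of the same endpoint of $[0,1]$. Replacing the former by $y_h$ changes the overall average by at most $2\cdot4^{j+1-h}\xi$.
3. The result is $\sum_{l>j}U_ly_l/\sum_{l>j}U_l$. It differs from $y_{j+1}$ by at most $\sum_{l=j+1}^{h-1}4^{j-l}|\Delta_l|$, because $\sum_{l'>l}U_{l'}\le4^{j-l}\sum_{l'>j}U_{l'}$.

Together these give
$$|y_{j+1}-z_j|\le\sum_{l=j+1}^{h-1}4^{j-l}|\Delta_l|+\frac{2^{-j}}{32}+2\cdot4^{j+1-h}\xi .\tag{9}$$

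**The first sum in (8).** We use the identity
$$(1-2z_j)\Delta_j=\phi_j-\phi_{j+1}+\Delta_j^2+2(y_{j+1}-z_j)\Delta_j .$$
Summation by parts and the bound $\phi_h\le\xi$ give
$$\sum_{j<h}I_j(\phi_j-\phi_{j+1})=I\sum_{j\le h}2^{-j}\phi_j-I_h\phi_h\ge\frac I3\sum_{j<h}2^{-j}(\phi_j+\phi_{j+1})-2I\xi .$$

Next we bound $2\sum_jI_j|y_{j+1}-z_j||\Delta_j|$ using (9). Since $I_j$ increases with $j$, the first term of (9) contributes at most
$$\sum_{j<l<h}4^{j-l}\big(I_j\Delta_j^2+I_l\Delta_l^2\big)\le\frac23\sum_{j<h}I_j\Delta_j^2 .$$
Since $I_j\le2I$ and $|\Delta_j|\le\sigma_j\le1$, the second term contributes at most $\frac I8\sum_j2^{-j}\sigma_j$. The third contributes at most $11I\xi$.

The surviving term $\frac13\sum_jI_j\Delta_j^2$ is at least $\frac I3\sum_j2^{-j}\Delta_j^2$. As $\frac13-\frac18\ge\frac16$, we conclude that
$$\sum_{j<h}I_j(1-2z_j)\Delta_j\ge\frac I6\sum_{j<h}2^{-j}\sigma_j-13I\xi .\tag{10}$$

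**The second sum in (8).** We have $v_{w_j}\ge D^2m_{j+1}n_{j+1}^2$, so
$$\theta_j\le\frac{256I}{D^3m_{j+1}^2n_j}=\frac{6144}{m}\,2^{-j}.$$
Since $m\ge2^{15}$, this gives $\sum_j\theta_j\le1/2$.

Combining (7), (8) and (10),
$$\mathcal L_0Q\ge\Gamma-15D|\partial S|-13I\xi .$$
By (4), $I\xi=O(D)|\partial S|$. So $Q$ is the required corrector. ∎

## Appendix D. Proof of Theorem 4.4

If $\delta D>1/256$, then $\sqrt{\delta/D}\le16\delta$. The complete graph suffices, by Lemma 4.5 with $Q=0$.

Otherwise $\delta\le\sqrt{\delta/D}$. Choose $s=16^h$, with $h\ge1$, such that
$$\tfrac1{16}(\delta D)^{-1/2}<s\le(\delta D)^{-1/2}.$$

If $N<C_0Ds$, then $N\sqrt{\delta/D}<C_0$. For small $c$ the claimed bound exceeds 1, and the complete graph again suffices.

If $N\ge C_0Ds$, take the graph of Proposition 4.6. Since $D^2s^2\le D/\delta$, Lemma 4.5 applies with $a=\delta/(40KC_0D)$. Then
$$a\operatorname{vol}(G)\ge c\delta Ns\ge\frac{c}{16}N\sqrt{\delta/D},$$
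and the theorem follows. ∎

## Appendix E. Proof of Theorem 4.8

**Upper bound.** In the death–Birth process, a vertex joins $S$ at rate at most $(1+\delta)x_i$ and leaves at rate at least $(1-x_i)/(1+\delta)$. The standard monotone coupling therefore dominates it by a time-changed two-arm process with gap $(1+\delta)^2-1\le3\delta$.

For $\delta\le1/3$, Lemma 4.3 with $D=1$ gives $\rho^{\rm dB}(G)=O(1/N+\sqrt\delta)$. For larger $\delta$ this bound is trivial.

**Lower bound.** By (1), we may assume that $\delta$ is below a small absolute constant and that $N\sqrt\delta$ exceeds a large one. Take the graph of Proposition 4.6 with $D=3$ and $s$ chosen as in Appendix D. Its corrector has $\Lambda_1=O(1)$ and $\Lambda_2=O(1/\delta)$.

Let $\partial'S$ consist of the edges of $\partial S$ whose two ends have degree at most $2\Lambda_1$. Every other edge satisfies $(d_i+d_j)/2\ge\Lambda_1$, so
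$$\mathcal L_0Q\ge\Gamma/2-\Lambda_1|\partial'S| .$$

Put $a=\min\{\delta/(192\Lambda_1^2),\,1/(160\Lambda_2)\}$, which is $\Omega(\delta)$. Let $\Phi=a\operatorname{vol}+4a^2Q$ and $f=e^{-\Phi}$. Then (3) holds with $\varepsilon=1/40$, and it gives
$$\mathcal L_0f/f\le4a^2\Lambda_1|\partial'S| .$$

Compared with the neutral process, the death–Birth process raises the joining rate of $i$, or lowers its leaving rate, by $\delta x_i(1-x_i)/(1+\delta x_i)$. By (3), this lowers the relative drift of $f$ by at least
$$\frac{\delta a}4\sum_id_ix_i(1-x_i).$$

The cells are triangles. A cell that meets an edge of $\partial S$ therefore contains a vertex with neighbors both inside and outside $S$. Such a vertex has $d_ix_i(1-x_i)\ge1/2$. Each cell meets at most $6\Lambda_1$ edges of $\partial'S$, so
$$\sum_id_ix_i(1-x_i)\ge\frac{|\partial'S|}{12\Lambda_1}.$$
By the choice of $a$, the process $f(S_t)$ is a supermartingale.

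A mutant at $i$ therefore fixes with probability at least $1-f(\{i\})\ge ad_i/4$. Averaging over $i$,
$$\rho^{\rm dB}(G)\ge\frac{a\operatorname{vol}(G)}{4N}=\Omega(\delta s)=\Omega(\sqrt\delta).\qquad∎$$
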